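\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\nn}[1]{|||#1|||}
\newenvironment{pr}[1][Proof]{\par\smallskip\noindent\textbf{#1 :}\ }{\hfill\rule{1ex}{1ex}\par\smallskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\title{Pointwise stabilization of a nonlinear elastic string:\\ Diophantine positions and shock formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
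\maketitle

\begin{abstract}
We study the quasilinear string equation $\ddot u=(\sigma(u'))'$ with fixed ends and $d$ dampers at interior points $\xi=(\xi_1,\dots,\xi_d)$, for smooth compatible data and a stress with $\sigma''(0)\neq0$. We prove that the dampers prevent shocks, for all data that are small in some H\"older norm, if and only if the exponent of simultaneous rational approximation of $\xi$ is finite. For one damper this means that its position is neither rational nor a Liouville number. For almost every $\xi$ we also find the critical regularity. If $s>1+2/d$, smallness of $(u',\dot u)$ in $C^s$ at time zero gives a global smooth solution with polynomial decay. If $s<1+2/d$, there are arbitrarily small data that form a shock.
\end{abstract}

\section{Introduction}
A nonlinear elastic string with fixed ends develops singularities from arbitrarily small smooth data \cite{Lax,KM}. What is known about the effect of a pointwise damper depends on where it is placed.
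\begin{enumerate}
\item At an end of the string, the linearized system is exponentially stable. Greenberg and Li \cite{GL} proved that the damper then prevents shocks when the strain and the velocity are small in $C^1$. The theory of dissipative boundary conditions \cite{Qin,CBA,CN} extends this to general systems, again with exponential decay.
\item Inside the span, the linear energy tends to zero only for irrational positions, and never uniformly \cite{CCW,Tuc}. Regular solutions decay polynomially when the position is Diophantine \cite{JTZ,AHT,CPSST}. Hassine \cite{Has} obtained logarithmic decay for a larger set of positions, which contains Liouville numbers. For a recent semilinear model see \cite{KMR}.
\end{enumerate}
The aim of this paper is to decide whether the weak dissipation of the second case is enough to prevent shocks, and at which positions. Let $d\geq1$, let $0=\xi_0<\xi_1<\dots<\xi_{d+1}=1$ be the \emph{nodes}, and put $I_l=[\xi_l,\xi_{l+1}]$ and $\xi=(\xi_1,\dots,\xi_d)$. Let $a_1,\dots,a_d>0$, and let $\sigma$ be a $C^\infty$ function with $\sigma(0)=0$ and $\sigma'(0)=1$. With dots for time derivatives and primes for space derivatives, we consider
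\begin{align}
&\ddot u-(\sigma(u'))'=0&&\text{in each } I_l,\label{eq}\\
&u(\xi_l^+,t)=u(\xi_l^-,t),\quad \sigma(u'(\xi_l^+,t))-\sigma(u'(\xi_l^-,t))=a_l\dot u(\xi_l,t)&&\text{for }1\leq l\leq d,\label{tr}\\
&u(0,t)=u(1,t)=0,\label{bc}\\
&u(\cdot,0)=u^0,\quad \dot u(\cdot,0)=u^1.\label{ic}
\end{align}
For $\sigma(e)=e$ and $d=a_1=1$ this is the system of \cite{Has}. The energy satisfies
\begin{equation}\label{en}
\mathcal E(t)=\int_0^1\Big(\frac{\dot u^2}{2}+\int_0^{u'}\sigma\Big)\ud x,\qquad \dot{\mathcal E}(t)=-\sum_{l=1}^da_l\,\dot u(\xi_l,t)^2 .
\end{equation}

Write $U=(u',\dot u)$ and $U^0=U(\cdot,0)$, and let $\|\cdot\|_s$ be the largest of the H\"older norms $C^s(I_l)$. We call the data \emph{admissible} if they are $C^\infty$ on each $I_l$, satisfy the compatibility conditions of all orders for \eqref{tr}--\eqref{bc}, and have $\|U^0\|_0$ below a small constant fixed by $\sigma$ and the $a_l$. Such data give a unique maximal solution on an interval $[0,T^*)$, smooth on each $I_l\times[0,T^*)$. It satisfies $\|U(t)\|_0\leq C\|U^0\|_0$. If $T^*<\infty$ then $\|U(t)\|_1$ is unbounded, and we say that a \emph{shock forms} (see Section~\ref{s2}).

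Let $\nn{\cdot}$ be the distance to the nearest integer point in the maximum norm $|\cdot|$. Our conditions on the position involve two classical exponents:
\begin{align*}
\omega(\xi)&=\sup\big\{\nu:\ \nn{k\xi}\leq k^{-\nu}\text{ for infinitely many integers }k\geq1\big\},\\
\hat\omega(\xi)&=\sup\big\{\nu:\ \min_{j\in\Z^d,\ 0<|j|\leq N}\nn{j\cdot\xi}\leq N^{-\nu}\text{ for all large }N\big\}.
\end{align*}
Dirichlet's theorem gives $1/d\leq\omega\leq\infty$ and $d\leq\hat\omega\leq\infty$.

\begin{thm}\label{T1}
Assume that $\omega(\xi)<\infty$. Let $s>1+2\omega(\xi)$ and $0<\beta<s/(2\omega(\xi))$. There exist $\eps_0,C>0$ such that all admissible data with $\|U^0\|_s\leq\eps_0$ have $T^*=\infty$ and
\[
\|U(t)\|_0\leq\frac{C\|U^0\|_s}{(1+t)^{\beta}},\qquad \mathcal E(t)\leq\frac{C\|U^0\|_s^2}{(1+t)^{2\beta}},\qquad t\geq0 .
\]
\end{thm}

\begin{thm}\label{T2}
Assume that $\sigma''(0)\neq0$ and
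\[
1\leq s<\max\Big\{1+\frac{2}{\hat\omega(\xi)},\ \frac{1+\omega(\xi)}{6}\Big\}.
\]
Then there are admissible data with $\|U^0\|_s$ arbitrarily small and $T^*<\infty$.
\end{thm}

Define the \emph{critical regularity} $s_*(\xi)\in[1,\infty]$ as the infimum of the $s\geq1$ for which all admissible data that are small enough in $\|\cdot\|_s$ give global solutions.

\begin{cor}\label{C}
Assume that $\sigma''(0)\neq0$.
\begin{itemize}
\item[i)] $s_*(\xi)<\infty$ if and only if $\omega(\xi)<\infty$. For $d=1$ this holds exactly when $\xi$ is neither rational nor a Liouville number.
\item[ii)] If $\omega(\xi)=1/d$, then
\[
s_*(\xi)=1+\frac2d .
\]
This covers almost every $\xi$, and every $\xi$ with algebraic coordinates such that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\Q$.
\item[iii)] For $d=1$ we have $s_*(\xi)\geq3$ at every position.
\end{itemize}
\end{cor}

Thus moving one damper from the end to a typical interior point costs exactly two derivatives: the threshold for the displacement rises from $C^2$ to $C^4$. With $d$ dampers the cost is $2/d$ derivatives, whatever the gains $a_l$. At the Liouville positions covered by \cite{Has}, regular linear solutions decay logarithmically, and yet no H\"older smallness condition protects the nonlinear string. We do not determine the exact value of $s_*$ when $1/d<\omega<\infty$, we make no claim at $s=s_*$, and Theorem~\ref{T2} does not treat the case $\sigma''(0)=0$.

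Both proofs use the fact that a damper replaces the two arriving Riemann invariants by weighted averages of them. For Theorem~\ref{T1} this gives an estimate in $C^s$ that closes for every noninteger $s>1$. We combine it with the decay of a low norm. This two-level scheme is classical \cite{KP}, and it has been used with a Diophantine condition in magnetohydrodynamics \cite{CZZ}.

For Theorem~\ref{T2} we launch about $N^d$ identical pulses of width $b$, slightly below $N^{-d}$, and height $A$. They are indexed by a box of $\Z^d$, and neighbouring pulses reach a damper at the same time. Averaging equal pulses dissipates nothing, and the influence of the boundary of the box needs a time $N^2$ to diffuse to its centre. A pulse breaks at time $b/A$. The two times balance at $A\approx b^{1+2/d}$. The main work is to keep the pulses synchronized, despite their interactions, until two characteristics cross.

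Section~\ref{s2} contains the H\"older estimate. Theorem~\ref{T1} is proved in Section~\ref{s3} and Theorem~\ref{T2} in Section~\ref{s4}. The Appendix discusses the arithmetic conditions and derives Corollary~\ref{C}.

\section{H\"older estimate}\label{s2}
Throughout, $h=\frac12\min_l|I_l|$. Put $e=u'$, $v=\dot u$, $c=\sqrt{\sigma'(e)}$ and $\Phi(e)=\int_0^e\sqrt{\sigma'}$. The Riemann invariants $r^\pm=\frac12(\Phi(e)\mp v)$ and $R=(r^+,r^-)$ satisfy
\begin{equation}\label{ri}
(\partial_t\pm c\,\partial_x)r^\pm=0,\qquad c=1-\kappa(r^++r^-)+O(|R|^2),\qquad\kappa=-\tfrac12\sigma''(0).
\end{equation}
The map $U\mapsto R$ is a local diffeomorphism fixing $0$.

At $x=0$ and $x=1$ the boundary condition is $r^+=r^-$. At a damper $\xi_l$ the incoming traces are $r^+_\rin=r^+(\xi_l^-)$ and $r^-_\rin=r^-(\xi_l^+)$, and the other two are outgoing. Continuity of $v$ gives $r^\pm_\rout=r^\mp_\rin\mp v$. With $\Sigma=\sigma\circ\Phi^{-1}$, the jump condition becomes
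\[
\Sigma(2r^-_\rin-v)-\Sigma(2r^+_\rin+v)=a_lv .
\]
This determines $v$ as a smooth function of the incoming traces, which vanishes when they are equal. Hence
\begin{equation}\label{node}
v=\theta\,(r^-_\rin-r^+_\rin),\qquad r^\pm_\rout=\theta\, r^\pm_\rin+(1-\theta)\,r^\mp_\rin,\qquad\theta=\theta_l+O(|R|),\quad \theta_l=\frac{2}{2+a_l},
\end{equation}
where $\theta$ is a smooth function of $(r^+_\rin,r^-_\rin)$. For the linear string these formulas hold with $\Phi(e)=e$, $c=1$ and $\theta=\theta_l$.

For small $R$ we have $0<\theta<1$ and $\frac12\leq c\leq2$. Following the characteristics, we obtain the maximum principle:
\begin{equation}\label{mp}
t\longmapsto\max_\pm\|r^\pm(t)\|_0\quad\text{is nonincreasing.}
\end{equation}

After mapping the $I_l$ onto $[0,1]$ with alternating orientations, we have a diagonal quasilinear system with nonzero speeds. Its boundary conditions express the outgoing traces as smooth functions of the incoming ones. For such a system, smooth data compatible to all orders give a unique $C^1$ solution, which is $C^\infty$, for a time depending only on their $C^1$ norm \cite[Chapter 4]{LY}. Together with \eqref{mp}, this gives the facts about $T^*$ stated in the introduction.

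Let $s=k+\gamma$ with $k\geq1$ an integer and $0<\gamma<1$, and write $\eps=\|U^0\|_s$. For a time interval $J$ of length at least $1$, put
\[
|R|_{\rho,J}=\max_l\sup_{x\in I_l}\|R(x,\cdot)\|_{C^\rho(J)} .
\]
We use the standard interpolation, product and composition inequalities for H\"older norms \cite[Appendix A]{Hor}. In particular $|R|_{\rho,J}$ and $|U|_{\rho,J}$ are comparable. By \eqref{ri}, $|R|_{1,J}$ is comparable to $\sup_{t\in J}\|U(t)\|_1$.

Put $\lambda=1/c$. For $j\leq k$ the function $W=\partial_t^jR$ satisfies
\begin{equation}\label{W}
\partial_xW^\pm\pm\lambda\,\partial_tW^\pm=\Gamma^\pm:=\mp\sum_{i=1}^j\binom ji\,\partial_t^i\lambda\ \partial_t^{j+1-i}r^\pm,
\end{equation}
with $W^+=W^-$ at the ends. At the dampers,
\begin{equation}\label{Wn}
W^\pm_\rout=\theta_lW^\pm_\rin+(1-\theta_l)W^\mp_\rin+\partial_t^j\mathcal N^\pm_l(R_\rin),
\end{equation}
where $\mathcal N_l^\pm$ is smooth and vanishes to second order at $0$.

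\begin{lem}\label{L1}
If $\eps$ is small enough, then $T^*>12$ and $|U|_{s,[0,12]}\leq C\eps$.
\end{lem}
\begin{pr}
Let $X(T)$ be the largest $C^s$ norm of $R$, in both variables, on the rectangles $I_l\times[0,T]$. Since $R$ is smooth, $X$ is continuous on $(0,T^*)$. The equation expresses all derivatives at $t=0$ through the data, so $X(0^+)\leq C\eps$.

Suppose that $T\leq13$ and $X(T)\leq1$. The source terms in \eqref{W} and \eqref{Wn} are $O(X(T)^2)$ in $C^\gamma$. On a time step of length $h$, the value $W^\pm(x,t)$ is the sum of an integral of $\Gamma^\pm$ and of the value at the foot of the backward characteristic. This foot lies on the bottom or on a side of the rectangle, and it is a Lipschitz function of $(x,t)$. For incoming traces it lies on the bottom, and \eqref{Wn} then gives the values on the sides. As $W$ is continuous at the corners, a bounded number of steps yields $\|W\|_{C^\gamma}\leq C(\eps+X(T)^2)$.

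The other derivatives are recovered from $\partial_xr^\pm=\mp\lambda\partial_tr^\pm$. Thus $X(T)\leq C(\eps+X(T)^2)$, and the lemma follows by continuity.
\end{pr}

\begin{prop}\label{P1}
Let $\beta_1>1$. There exist $\eps_1,C_1>0$ with the following property. If $\eps\leq\eps_1$, $12\leq T<T^*$ and $\|U(t)\|_1\leq\eps_1(1+t)^{-\beta_1}$ on $[0,T]$, then $|U|_{s,[0,T]}\leq C_1\eps$.
\end{prop}
\begin{pr}
Take $W=\partial_t^kR$, and let $H(t)$ be the supremum of the quotients
\begin{equation}\label{quo}
\frac{|W^\pm(x,t_2)-W^\pm(x,t_1)|}{(t_2-t_1)^\gamma}
\end{equation}
over both signs, all $x$, and $0\leq t_1<t_2\leq t$. Let $6\leq t\leq T$, $J=[t-6,t]$ and $m(t)=|R|_{1,J}$. By interpolation and \eqref{mp},
\[
|R|_{s,[0,t]}\leq C(H(t)+\eps),\qquad 2|R|_{k,[0,t]}\leq\tfrac12H(t)+C\eps .
\]
In each term of $\Gamma^\pm$ the two orders of differentiation are at least $1$ and add up to $k+1$. The product and interpolation inequalities therefore give
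\begin{equation}\label{tame}
|\Gamma^\pm|_{\gamma,J}+\|\partial_t^k\mathcal N_l^\pm(R_\rin)\|_{C^\gamma(J)}\leq Cm(t)\,|R|_{s,J}\leq Cm(t)(H(t)+\eps).
\end{equation}

If $t_2\leq t-h$, the quotient \eqref{quo} is at most $H(t-h)$. If $t_2-t_1\geq1$, it is at most $\frac12H(t)+C\eps$. In the remaining case, follow the two characteristics through $(x,t_1)$ and $(x,t_2)$ back to the node that emitted them. Apply \eqref{Wn} or the boundary condition there. Then follow each incoming pair of characteristics back across one whole segment.

All the times involved lie in $J$, and the final ones are at most $t-h$. Along each pair, parametrized by $x$, the time gap $D$ satisfies $|\ud D/\ud x|\leq Cm(t)D$. So it changes by a factor $1+O(m(t))$. The coefficients in \eqref{Wn} are positive and add up to $1$. With \eqref{tame}, the quotient is therefore at most $H(t-h)+Cm(t)(H(t)+\eps)$.

Put $\bar H=\max(H,C'\eps)$ with $C'$ large. The three cases give
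\[
\bar H(t)\leq\bar H(t-h)+Cm(t)\bar H(t).
\]
For small $\eps_1$ this implies $\bar H(t)\leq\exp(2Cm(t))\bar H(t-h)$. Since $m(t)\leq C\eps_1(1+t)^{-\beta_1}$ and $\beta_1>1$, iteration gives $\bar H(T)\leq C\bar H(6)$. Lemma~\ref{L1} concludes the proof.
\end{pr}

\section{Decay estimate}\label{s3}
We first consider the linear string. Its state space consists of the pairs $(e,v)\in L^2(0,1)^2$ with $\int_0^1e=0$. The generator is $\A(e,v)=(v',e')$ on each $I_l$. Its domain is given by $v\in H^1_0(0,1)$, $e\in H^1(I_l)$ for all $l$, and $e(\xi_l^+)-e(\xi_l^-)=a_lv(\xi_l)$. It generates a contraction semigroup, which is computed along characteristics by the linear form of \eqref{ri}--\eqref{node}.

The next lemma is of a known type \cite{JTZ,AT}. We include a short proof that covers several dampers.

\begin{lem}\label{L2}
If $\omega(\xi)<\nu<\infty$, then for every integer $n\geq1$,
\[
\|\exp(t\A)V\|_{\D(\A)}\leq C_n(1+t)^{-n/(2\nu)}\|V\|_{\D(\A^{n+1})},\qquad t\geq0 .
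\]
\end{lem}
\begin{pr}
Consider a linear solution whose $\D(\A)$ norm is at most $1$ at time $0$, and hence at all times. Define $F(t,\cdot)$ on $\R/2\Z$ by $F(t,t\mp x)=r^\pm(x,t)$. It has mean zero, and its squared $L^2$ norm is the linear energy $E(t)$.

For fixed $\zeta$, the value $F(t,\zeta)$ changes only at the times $t\equiv\zeta\pm\xi_l\pmod 2$, $1\leq l\leq d$. By \eqref{node} it then jumps by $\pm\frac12a_lv(\xi_l,t)$, and
\[
v(\xi_l,t)=\theta_l\big(F(t^-,t+\xi_l)-F(t^-,t-\xi_l)\big).
\]
There are $2d$ jumps per period. Writing $F_0=F(0,\cdot)$, we get
\[
\sum_l\|F_0(\cdot+\xi_l)-F_0(\cdot-\xi_l)\|_{L^2}^2\leq C\sum_l\int_0^2v(\xi_l,t)^2\ud t\leq C(E(0)-E(2)).
\]
Since $\nn{k\xi}\geq C^{-1}|k|^{-\nu}$ for $k\neq0$, the Fourier coefficients of $F_0$ satisfy
\begin{equation}\label{wo}
\sum_{k\neq0}|k|^{-2\nu}|\hat F_0(k)|^2\leq C(E(0)-E(2)).
\end{equation}

The function $F_0$ is bounded in $H^1$ between its at most $2d$ discontinuities, so $\|F_0\|_{L^\infty}^2\leq CE(0)^{1/2}$. It follows that
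\[
\|F_0(\cdot+y)-F_0\|_{L^2}^2\leq C\big(y^2+yE(0)^{1/2}\big),\qquad y>0.
\]
Average this over $0<y<\eta E(0)^{1/2}$, with $\eta$ a small constant. We find that the frequencies $|k|\leq\eta^{-1}E(0)^{-1/2}$ carry at least half of the energy. Then \eqref{wo} gives $E(0)-E(2)\geq C^{-1}E(0)^{1+\nu}$.

The same holds from any initial time, whence $E(t)\leq C(1+t)^{-1/\nu}$. In other words, $\|\exp(t\A)(\mathrm{Id}-\A)^{-1}\|\leq C(1+t)^{-1/(2\nu)}$. It remains to take the $n$-th power of this operator at time $t/n$.
\end{pr}

\begin{pr}[Proof of Theorem~\ref{T1}]
Increasing $\beta$ and then slightly decreasing $s$, we may assume that $s=k+\gamma$ is not an integer and that, for some $\nu>\omega(\xi)$,
\[
\frac{s}{s-1}<\beta<\frac{s}{2\nu}.
\]
This is where $s>1+2\omega(\xi)$ is used. Put $\beta_1=\beta(1-1/s)>1$, and let $C_1$ be given by Proposition~\ref{P1}. Let $B\geq1$ be a constant to be chosen; the constants $C$ and $C_2$ below do not depend on it. Suppose that for some $T\in[12,T^*)$,
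\begin{equation}\label{boot}
|U|_{s,[0,T]}\leq2C_1\eps,\qquad\|U(t)\|_0\leq B\eps(1+t)^{-\beta}\quad\text{on }[0,T].
\end{equation}
Interpolation on unit time intervals gives
\begin{equation}\label{c1}
\|U(t)\|_1\leq CB\eps(1+t)^{-\beta_1}\quad\text{on }[0,T].
\end{equation}
If $B\eps$ is small, Proposition~\ref{P1} improves the first bound in \eqref{boot} to $C_1\eps$.

To improve the second, fix $t\in[12,T]$. Let $V$ be the linear solution on $[t/2,t]$ with $V(t/2)=U(t/2)$. The quantities $\frac12(e\mp v)$ formed from $U$ satisfy the linear transport equations with source $\mp\frac12(\sigma(e)-e)'=O(\|U\|_0\|U\|_1)$. They satisfy the linear node conditions up to $O(\|U\|_0^2)$. The linear node conditions are averages, so these errors simply add up along characteristics. By \eqref{boot} and \eqref{c1},
\begin{equation}\label{a1}
\sup_{[t/2,t]}\|U-V\|_{L^\infty}\leq CB^2\eps^2t^{1-\beta-\beta_1}\leq CB^2\eps^2t^{-\beta}.
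\end{equation}

Choose $\chi\in C_c^\infty(0,1)$ with integral $1$ and vanishing moments of orders $1,\dots,k$. Let $K=t^{\beta/s}$, and write $U_K(\tau)=\int\chi(y)U(\tau-y/K)\ud y$, and likewise $V_K$. Taylor's formula gives
\begin{equation}\label{a2}
\|U(t)-U_K(t)\|_0\leq CK^{-s}|U|_{s,[0,T]}\leq C\eps t^{-\beta}.
\end{equation}
Integrating by parts in $y$ and using \eqref{mp}, we have $\|V_K(t/2+1)\|_{\D(\A^{n+1})}\leq C_nK^{n+1}\eps$. Moreover $V_K(t)=\exp((t/2-1)\A)V_K(t/2+1)$. Since $\D(\A)\subset L^\infty$, Lemma~\ref{L2} gives
\begin{equation}\label{a3}
\|V_K(t)\|_{L^\infty}\leq C_n\eps\, t^{(n+1)\beta/s-n/(2\nu)}\leq C\eps t^{-\beta}
\end{equation}
for a fixed large $n$, because $\beta/s<1/(2\nu)$.

Add \eqref{a1}--\eqref{a3}, and use \eqref{mp} for $t\leq12$. We obtain
\[
\|U(t)\|_0\leq C_2(1+B^2\eps)\,\eps(1+t)^{-\beta}\quad\text{on }[0,T].
\]
Take $B=4C_2$ with $C_2$ large, and then $\eps$ small. Then \eqref{boot} holds for $T=12$, and we have improved both of its bounds by a factor $2$. By continuity it holds for all $T<T^*$. Now \eqref{c1} shows that $T^*=\infty$. Finally $\mathcal E(t)\leq C\|U(t)\|_0^2$.
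\end{pr}

\section{Lifespan estimate}\label{s4}
In this section $\kappa\neq0$. We construct a sequence of admissible data of amplitude $A$, made of pulses of width $b$, whose lifespan is at most $T+3$ with
\[
T=b/A .
\]
The symbol $o(\cdot)$ refers to this sequence, and all constants are uniform along it.

\medskip\noindent\textbf{The parameters.} Each term of the sequence comes with a finite set $J$ of labels, phases $\zeta_j\in\R/2\Z$, weights $\rho_j$, shifts $p_l$ and model nodes $\bar\xi_l$. We set $\bar\xi_0=0$ and $\bar\xi_{d+1}=1$. The phases depend on an offset $\zeta_*$ chosen below.

\emph{Case I: $s<1+2/\hat\omega$.} Choose $\nu>\hat\omega$ and $\eta\in(0,1)$ with $(s-1)\nu<2-\eta$. Let $N\to\infty$ through integers such that $\nn{j\cdot\xi}\geq10N^{-\nu}$ for $0<|j|\leq2N$. Such integers exist by the definition of $\hat\omega$. Put
\[
b=N^{-\nu},\quad T=N^{2-\eta},\quad J=\{j\in\Z^d:|j|\leq N\},\quad\zeta_j=\zeta_*+2j\cdot\xi,\quad\rho_j=\exp(-|j|/\sqrt T).
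\]
Take $\bar\xi=\xi$, and let $p_l$ be the $l$-th basis vector of $\Z^d$.

\emph{Case II: $s<(1+\omega)/6$.} If $\xi\notin\Q^d$, choose $\nu<\omega$ with $6s<1+\nu$. There are rational points $\bar\xi=(p_1,\dots,p_d)/q$ in lowest terms, with $q\to\infty$ and $|\xi-\bar\xi|\leq q^{-1-\nu}$. Put $b=q^{-3}$ and $A=q^{-(1+\nu)/2}$. If $\xi\in\Q^d$, write $\bar\xi=\xi=(p_1,\dots,p_d)/q$ in lowest terms, let $b\to0$, and put $A=b^{s+1}$. In both situations
\[
J=\Z/q\Z,\qquad\zeta_j=\zeta_*+2j/q,\qquad\rho_j=1,\qquad q^{5/2}b\to0 .
\]

In both cases the phases $\zeta_j$, $j\in J$, are at least $20b$ apart, and
\begin{equation}\label{par}
b\,\#J\to0,\quad T\to\infty,\quad Ab^{-s}\to0,\quad|\xi-\bar\xi|\leq A^2,\quad\zeta_{j+p_l}=\zeta_j+2\bar\xi_l .
\end{equation}
We write $\|\rho\|^2=\sum_{j\in J}\rho_j^2$.

\medskip\noindent\textbf{The rays.} Ray $j$ is the unit speed path $X_j(t)\in[0,1]$ defined by $t-\zeta_j\equiv\pm X_j(t)\pmod2$. It moves to the right when the sign is $+$ and to the left otherwise. An \emph{event} of the ray is a time $\tau\geq0$ at which it is at a model node. By \eqref{par}, when ray $j$ crosses $\bar\xi_l$ to the right, with $1\leq l\leq d$, ray $j+p_l$ crosses it to the left. We call this a \emph{meeting} if both labels are in $J$.

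Put $\tau_0=1/(16(d+1))$. Call $j$ \emph{good} if $X_j(T)$ is at distance greater than $\tau_0$ from all model nodes. We choose $\zeta_*$ so that
\begin{itemize}
\item[i)] every $X_j(0)$ is at distance at least $20b$ from all model nodes;
\item[ii)] the sum of $\rho_j^2$ over the good labels is at least $\frac12\|\rho\|^2$.
\end{itemize}
This is possible. For a uniformly random $\zeta_*$, each $X_j(t)$ is uniform on $[0,1]$. So i) fails with probability $O(b\,\#J)$. Each label is good with probability at least $7/8$, so ii) fails with probability at most $1/4$ by Markov's inequality.

\medskip\noindent\textbf{The data.} Fix an odd function $\phi\in C_c^\infty(-9,9)$ such that $\phi(y)=y$ on $[0,1]$, $\phi\geq1$ on $[1,8]$, and $0\leq\phi(y)\leq\min(y,2)$ for $y\geq0$. Define $g$ on $\R/2\Z$ by $g(\zeta_j+z)=-A\phi(z/b)$ for $j\in J$ and $|z|\leq9b$, and by $g=0$ elsewhere. Put $f^\pm=\kappa r^\pm$ and prescribe
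\begin{equation}\label{data}
f^\pm(x,0)=g(\mp x)+m_0 .
\end{equation}
The constant $m_0$ is chosen so that $\int_0^1\Phi^{-1}(r^++r^-)\ud x=0$, which allows $u^0$ to vanish at both ends. Since $g$ has mean zero, $m_0=O(A^2)$.

By i), near all the nodes $u^1$ vanishes and $(u^0)'$ equals one and the same constant. So the data are admissible, and $\|U^0\|_s\leq CAb^{-s}\to0$. Theorem~\ref{T2} is therefore a consequence of the following statement.

\begin{prop}\label{P2}
Far enough along the sequence, the data \eqref{data} have $T^*\leq T+3$.
\end{prop}

From now on we suppose that $T^*>T+3$. By \eqref{mp}, $|f^\pm|\leq2A+O(A^2)$, and so $|c-1|\leq\frac92A$.

Divide $[0,T-\tau_0]$ into $O(T)$ intervals of equal length between $h/2$ and $h$, which we call \emph{slots}. A ray has at most one event in each slot. For a meeting at $\bar\xi_l$ at time $\tau$, put
\[
\delta=\sup_{|t-\tau|\leq7b}|u(\xi_l,t)| .
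\]
We shall see that $\delta$ bounds the loss of synchronization at that meeting. We first estimate its cumulative size.

\begin{lem}\label{L3}
We have $|u|\leq CAb$ on $[0,1]\times[0,T+3]$, and
\[
\Delta:=\sum_{\text{slots}}\Big(\sum_{\text{meetings in the slot}}\delta^2\Big)^{1/2}=o(A\|\rho\|).
\]
\end{lem}
\begin{pr}
On each segment define $\psi$ by $\psi'=v$ and $\dot\psi=\sigma(e)$, with
\[
\psi(x,0)=\int_0^xu^1+\sum_{1\leq l\leq d,\ \xi_l<x}a_lu^0(\xi_l).
\]
By \eqref{tr}, the jump of $\psi$ at $\xi_l$ equals $a_lu(\xi_l,t)$ at all times. Hence $G^\pm=\frac12(\psi\mp u)$ satisfy the \emph{linear} node and boundary conditions exactly, with $u$ in the role of $v$. They also satisfy
\begin{equation}\label{G}
(\partial_t\pm\partial_x)G^\pm=\tfrac12(\sigma(e)-e)=O(A^2).
\end{equation}
Each pulse of $g$ has integral zero, so $G^\pm=O(Ab)$ at $t=0$. Following the linear characteristics gives $|G^\pm|\leq C(Ab+A^2t)\leq CAb$ on $[0,T+3]$. This proves the first assertion.

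\emph{Case I.} We have
\[
\frac{\ud}{\ud t}\,\frac12\int_0^1(u^2+\psi^2)\ud x+\sum_la_lu(\xi_l,t)^2=\int_0^1\psi\,(\sigma(e)-e)\ud x=O(A^3b).
\]
This identity and \eqref{en} give
\[
\int_0^Tu(\xi_l,t)^2\ud t\leq CA^2b^2,\qquad\int_0^T\dot u(\xi_l,t)^2\ud t\leq CA^2 .
\]
For fixed $l$, the intervals $[\tau-7b,\tau+7b]$ of the meetings in the slots are disjoint and lie in $[0,T]$. On each of them $\delta^2\leq C\int(b^{-1}u^2+b\,\dot u^2)\ud t$. So the sum of all the $\delta^2$ is at most $CA^2b$, and the Cauchy--Schwarz inequality gives $\Delta\leq CA\sqrt{bT}$. Since $\|\rho\|^2\geq C^{-1}\sqrt T$ and $\nu>1$,
\[
\frac{\Delta}{A\|\rho\|}\leq C\big(b\sqrt T\big)^{1/2}\leq CN^{-\eta/4}.
\]

\emph{Case II.} Consider the $q$ rays obtained from an arbitrary offset, not necessarily $\zeta_*$. Let $G_j(t)$ be the incoming trace of $G^\pm$ at the next event of ray $j$. Here the sign is the direction of the ray, and the trace is taken at the true node $\xi_l$ at the time of that event.

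The functions $G^\pm$ are $CA$-Lipschitz on each segment, and $|\xi-\bar\xi|\leq A^2$. By \eqref{G}, each incoming trace therefore differs by $O(A^2)$ from the preceding outgoing one. Over a period of length $2$, the vector $G=(G_j)$ thus changes into $\mathcal PG$, up to $O(A^2)$ in each coordinate. The map $\mathcal P$ applies the linear averaging \eqref{node} once to each pair $(j,j+p_l)$, in chronological order. It preserves constant vectors and the mean.

Suppose that the two coordinates of a pair differ by $D$ when they are averaged. Then each moves by at most $|D|$, and $\|G\|_{\ell^2}^2$ decreases by $2\theta_l(1-\theta_l)D^2$. Each coordinate takes part in $2d$ averagings. Hence
\[
\sum_{j,l}(G_{j+p_l}-G_j)^2\leq C\big(\|G\|_{\ell^2}^2-\|\mathcal PG\|_{\ell^2}^2\big).
\]
The $p_l$ generate $\Z/q\Z$, so any two labels are joined by a path of fewer than $q$ steps $\pm p_l$. For $G$ of mean zero, the left side is therefore at least $q^{-2}\|G\|_{\ell^2}^2$. Thus $\mathcal P$ contracts the distance to the constant vectors by a factor $1-1/(Cq^2)$.

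At a meeting, $u(\xi_l,t)=\theta_l(G_{j+p_l}-G_j)$. Every $t$ is the time of a meeting at $\bar\xi_l$ for some offset. We conclude that
\[
|u(\xi_l,t)|\leq C\sqrt q\,\Big(Ab\exp\big(-t/(Cq^2)\big)+q^2A^2\Big),\qquad0\leq t\leq T .
\]
A slot contains at most $q=\|\rho\|^2$ meetings. Summing over the slots gives $\Delta\leq C\|\rho\|q^{5/2}Ab=o(A\|\rho\|)$.
\end{pr}

\medskip\noindent\textbf{A coordinate across the pulses.} Consider a leg of ray $j$ between two consecutive nodes, with direction $\pm$. Extend $X_j$ affinely beyond this leg and define
\[
z=\pm\Big(X_j(t)-x-\frac\kappa2\,u(x,t)\Big).
\]
Along a characteristic of the same direction, $f=f^\pm$ is constant and
\[
\frac{\ud u}{\ud t}=v\pm ce=\pm2r^\mp+O(A^2).
\]
By \eqref{ri}, the term containing $u$ thus cancels the first order effect of the opposite family:
\begin{equation}\label{z}
\frac{\ud z}{\ud t}=1-c-\kappa r^\mp+O(A^2)=f+O(A^2).
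\end{equation}
At the node $\xi_l$ of an event $\tau$ of the ray,
\begin{equation}\label{zn}
z=t-\tau\mp\frac\kappa2\,u(\xi_l,t)+O(A^2).
\end{equation}
The legs before and after the event give the same value of $z$ there.

For $t<T$, let $\Y(t,z,f)$ be the distance from $(T-t)f$ to the interval
\[
\big[\min\{A(T-t),-z\},\ \max\{-A(T-t),-z\}\big].
\]
It measures the deviation from a ramp that focuses at time $T$. It has the following properties.
\begin{itemize}
\item[a)] It is convex and $T$-Lipschitz in $f$, and $1$-Lipschitz in $z$.
\item[b)] We have $\Y\leq|(T-t)f+z|$, with equality if $|z|\leq A(T-t)$.
\item[c)] It is nonincreasing in $t$ when $f$ is constant and $\ud z/\ud t=f$.
\item[d)] We have $\Y(0,z,-A\phi(z/b))=0$ for $|z|\leq8b$.
\end{itemize}
Properties a), b) and d) are immediate. For c), note that $\Y$ is the larger of the two numbers
\[
\min\big\{(T-t)(A\pm f)_+,\ \big(\pm((T-t)f+z)\big)_+\big\},
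\]
and that $(T-t)f+z$ is constant along this motion.

For an event $\tau\leq T-\tau_0$ of ray $j$, put $w(\tau)=b+6A(T-\tau)\leq7b$. Let $Y_j^\rin(\tau)$ be the supremum of $\Y(t,z,f)$ over $|t-\tau|\leq w(\tau)$. Here $z$ is taken at the node, and $f$ is the incoming trace with the direction of the ray. Define $Y_j^\rout(\tau)$ in the same way from the outgoing trace. By b), both are at most $Cb$.

\begin{lem}\label{L4}
There is a good label $j$ whose last event $\tau$ before $T$ satisfies $Y_j^\rout(\tau)=o(A)$.
\end{lem}
\begin{pr}
Let $\tau_-<\tau$ be consecutive events of a ray. A characteristic that reaches the second node at a time $t$ with $|t-\tau|\leq w(\tau)$ left the first node at a time $t_-$ with
\[
|t_--\tau_-|\leq w(\tau)+6A(\tau-\tau_-)=w(\tau_-).
\]
By \eqref{z}, a) and c),
\begin{equation}\label{y1}
Y_j^\rin(\tau)\leq Y_j^\rout(\tau_-)+CA^2 .
\end{equation}
If $\tau$ is the first event, the characteristic stays within $8b$ of the ray. By i) it reaches $t=0$ inside the same segment. Since $u=O(Ab)$ and $Tm_0=O(Ab)$, property d) gives $Y_j^\rin(\tau)\leq CAb$.

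At an end of the string, $Y_j^\rout=Y_j^\rin$. At a meeting of the rays $j$ and $j_1$ at $\bar\xi_l$, their coordinates $z$ differ by at most $C(\delta+A^2)$, by \eqref{zn}. Then \eqref{node} and a) give
\begin{equation}\label{y2}
Y_j^\rout\leq(1+CA)\big(\theta_lY_j^\rin+(1-\theta_l)Y_{j_1}^\rin\big)+C(\delta+A^2),
\end{equation}
and the same with $j$ and $j_1$ exchanged. The only other events occur in Case I, for $|j|=N$. For them we use the bound $Y_j^\rout\leq Cb$.

Let $Y_j(t)$ be the value of $Y_j^\rout$ at the last event up to time $t$, and let it be $CAb$ before the first event. We estimate the weighted norm $\|Y\|_\rho^2=\sum_j\rho_j^2Y_j^2$, following the idea of Davies' exponential weights for heat kernels \cite{Dav}. In this norm, the averaging in \eqref{y2} acts by the matrix
\[
\begin{pmatrix}\theta_l&(1-\theta_l)\exp(\mu)\\(1-\theta_l)\exp(-\mu)&\theta_l\end{pmatrix},\qquad\mu=\log\frac{\rho_j}{\rho_{j_1}},\quad|\mu|\leq T^{-1/2}.
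\]
At $\mu=0$ its largest singular value is $1$, and it is simple. This singular value is therefore smooth near $\mu=0$, and it is even in $\mu$ by transposition. So the norm of the matrix is at most $1+C/T$.

The meetings in one slot involve disjoint pairs of rays, and $A\leq1/T$. In Case I the events with $|j|=N$ contribute at most $CbN^{d/2}\exp(-N^{\eta/2})\leq A^2$ to the norm in each slot. Across a slot, \eqref{y1} and \eqref{y2} thus give
\[
\|Y\|_\rho^{\text{after}}\leq\Big(1+\frac CT\Big)\|Y\|_\rho^{\text{before}}+CA^2\|\rho\|+C\Big(\sum_{\text{meetings in the slot}}\delta^2\Big)^{1/2}.
\]
There are $O(T)$ slots, and $A^2T=Ab$. By Lemma~\ref{L3},
\[
\|Y(T-\tau_0)\|_\rho\leq C(Ab\|\rho\|+\Delta)=o(A\|\rho\|).
\]
By ii), some good label has $Y_j(T-\tau_0)=o(A)$. A good ray has no event in $[T-\tau_0,T+\tau_0]$, so the lemma follows.
\end{pr}

\begin{pr}[Proof of Proposition~\ref{P2}]
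Take $j$ and $\tau$ from Lemma~\ref{L4}, and let $\tau_+$ be the next event of this ray. Then $T-\tau$ and $\tau_+-T$ both lie in $[\tau_0,1]$. Consider the two characteristics that leave the node of $\tau$, in the direction of the ray, at the times
\[
t_i=\tau+(-1)^i\,\frac{\tau_0A}{2},\qquad i=1,2 .
\]
By \eqref{zn} and Lemma~\ref{L3}, they start with $z_i=(-1)^i\tau_0A/2+o(A)$. In particular $|z_i|\leq A(T-t_i)$. By b) and Lemma~\ref{L4}, the values of $f$ that they carry are
\[
f_i=-\frac{z_i}{T-\tau}+o(A).
\]
By \eqref{z} and \eqref{zn}, they reach the next node at the times
\[
\tau_++z_i+(\tau_+-\tau)f_i+o(A)=\tau_+-(-1)^i\,\frac{\tau_0A}{2}\,\frac{\tau_+-T}{T-\tau}+o(A).
\]
The one that left later arrives earlier. So two distinct characteristics of the same family intersect inside a segment before time $T+3$. This is impossible, because $c$ is $C^1$ there. The contradiction proves the proposition, and with it Theorem~\ref{T2}.
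\end{pr}

\appendix
\section{Appendix}
We collect the facts about $\omega$ and $\hat\omega$ that lead to Corollary~\ref{C}. They can be found in \cite{Sch}. Theorems~\ref{T1} and~\ref{T2} say that, for $\sigma''(0)\neq0$,
\begin{equation}\label{bounds}
\max\Big\{1+\frac{2}{\hat\omega(\xi)},\ \frac{1+\omega(\xi)}{6}\Big\}\leq s_*(\xi)\leq1+2\omega(\xi).
\end{equation}
This gives part i), since for $d=1$ the numbers with $\omega=\infty$ are the rationals and the Liouville numbers.

For part ii), let $\omega^*$ be the supremum of the $\nu$ such that $\nn{j\cdot\xi}\leq|j|^{-\nu}$ for infinitely many $j\in\Z^d$. Then $d\leq\hat\omega\leq\omega^*$. Khintchine's transference principle states that $\omega=1/d$ if and only if $\omega^*=d$. So $\omega=1/d$ implies $\hat\omega=d$, and both sides of \eqref{bounds} equal $1+2/d$. The equality $\omega=1/d$ holds almost everywhere by the Borel--Cantelli lemma. By the theorems of Roth and Schmidt, it also holds when $1,\xi_1,\dots,\xi_d$ are algebraic and linearly independent over $\Q$.

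For part iii), rational positions are covered by i). If $\xi$ is irrational and $q_n$ are the denominators of its convergents, then $\nn{j\xi}\geq1/(2q_n)$ for $0<|j|<q_n$. Hence $\hat\omega=1$, and \eqref{bounds} gives $s_*\geq3$.

Finally, we compare with the linear theory for one damper. The logarithmic decay theorem of \cite{Has} applies to every irrational $\xi$ with $\nn{k\xi}\geq C^{-1}\exp(-Ck)$ for all $k\geq1$. This includes Liouville numbers, for instance any $\xi$ with $q_{n+1}$ of order $q_n^n$, and at these positions $s_*=\infty$. The positions with $s_*=\infty$ form a set of measure zero that contains a dense $G_\delta$. Shocks are thus prevented at a position that is typical in the sense of measure, but not at one that is typical in the sense of Baire.

\begin{thebibliography}{CPS+23}
\bibitem[AHT01]{AHT} K. Ammari, A. Henrot and M. Tucsnak, Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string, \emph{Asymptot. Anal.} 28 (2001), 215--240.
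\bibitem[AT01]{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 361--386.
\bibitem[CBA08]{CBA} J.-M. Coron, G. Bastin and B. d'Andr\'ea-Novel, Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems, \emph{SIAM J. Control Optim.} 47 (2008), 1460--1498.
\bibitem[CCW87]{CCW} G. Chen, M. Coleman and H. H. West, Pointwise stabilization in the middle of the span for second order systems, nonuniform and uniform exponential decay of solutions, \emph{SIAM J. Appl. Math.} 47 (1987), 751--780.
\bibitem[CN15]{CN} J.-M. Coron and H.-M. Nguyen, Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems, \emph{SIAM J. Math. Anal.} 47 (2015), 2220--2240.
\bibitem[CPS+23]{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, Nonuniform stability of damped contraction semigroups, \emph{Anal. PDE} 16 (2023), 1089--1132.
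\bibitem[CZZ22]{CZZ} W. Chen, Z. Zhang and J. Zhou, Global well-posedness for the 3-D MHD equations with partial diffusion in the periodic domain, \emph{Sci. China Math.} 65 (2022), 309--318.
\bibitem[Dav87]{Dav} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, \emph{Amer. J. Math.} 109 (1987), 319--333.
\bibitem[GL84]{GL} J. M. Greenberg and T.-T. Li, The effect of boundary damping for the quasilinear wave equation, \emph{J. Differential Equations} 52 (1984), 66--75.
\bibitem[Has18]{Has} F. Hassine, Remark on the pointwise stabilization of an elastic string equation, arXiv, December 2018.
\bibitem[H\"or76]{Hor} L. H\"ormander, The boundary problems of physical geodesy, \emph{Arch. Rational Mech. Anal.} 62 (1976), 1--52.
\bibitem[JTZ98]{JTZ} S. Jaffard, M. Tucsnak and E. Zuazua, Singular internal stabilization of the wave equation, \emph{J. Differential Equations} 145 (1998), 184--215.
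\bibitem[KM80]{KM} S. Klainerman and A. Majda, Formation of singularities for wave equations including the nonlinear vibrating string, \emph{Comm. Pure Appl. Math.} 33 (1980), 241--263.
\bibitem[KMR26]{KMR} V. Komornik and J. E. Mu\~noz Rivera, The semilinear suspension bridge model with pointwise dissipation, arXiv:2605.27581.
\bibitem[KP83]{KP} S. Klainerman and G. Ponce, Global, small amplitude solutions to nonlinear evolution equations, \emph{Comm. Pure Appl. Math.} 36 (1983), 133--141.
\bibitem[Lax64]{Lax} P. D. Lax, Development of singularities of solutions of nonlinear hyperbolic partial differential equations, \emph{J. Math. Phys.} 5 (1964), 611--613.
\bibitem[LY85]{LY} T.-T. Li and W.-C. Yu, \emph{Boundary Value Problems for Quasilinear Hyperbolic Systems}, Duke University Mathematics Series V, 1985.
\bibitem[Qin85]{Qin} T. Qin, Global smooth solutions of dissipative boundary value problems for first order quasilinear hyperbolic systems, \emph{Chinese Ann. Math. Ser. B} 6 (1985), 289--298.
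\bibitem[Sch80]{Sch} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Mathematics 785, Springer, 1980.
\bibitem[Tuc98]{Tuc} M. Tucsnak, On the pointwise stabilization of a string, in \emph{Control and Estimation of Distributed Parameter Systems}, Internat. Ser. Numer. Math. 126, Birkh\"auser, 1998, 287--295.
\end{thebibliography}
\end{document}
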